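# Batch Sensor Scheduling Beyond 1 − 1/e: Tight Lower Bounds in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what it costs to improve on polynomial-time sensor scheduling for batch state estimation. One of $m$ vector-valued sensors is read at each of $K$ times, with the aim of reducing the log-determinant of the error covariance of an $n$-dimensional trajectory. The algorithm of Tzoumas, Jadbabaie and Pappas secures half of the optimal reduction, and continuous greedy secures $1-1/e$ of it. We show that there is a second barrier, at a constant $\alpha\approx0.7862$. Under the randomized Exponential Time Hypothesis, and with any fixed polynomial dependence on $m$, every ratio above $\alpha$ requires time $2^{\Omega(n^2)}$, and every ratio above $1-1/e$ requires time $2^{\Omega(n)}$. This holds for chains of integrators with bounded horizon and bounded signal-to-noise ratio. For bounded horizon and signal-to-noise ratio, both exponents and the constant $\alpha$ are optimal: every ratio below $\alpha$ is attained in $m\,2^{O(n)}$ operations, and every ratio below $1$ in $m\,2^{O(n^2)}$. The algorithms extend to arbitrary horizons, in time linear in $K$, with an arbitrarily small additive loss per estimated coordinate.

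## I. Introduction

In navigation, tracking and field monitoring, a whole trajectory must often be reconstructed from the few measurements that a shared channel can carry. Tzoumas, Jadbabaie and Pappas [1] study the resulting design problem.

**Problem 1 (informal).** *Given a linear system of dimension $n$, a collection of $m$ sensors and $K$ measurement times, decide which sensors to read at each time so that the error covariance of the estimated trajectory has the smallest log-determinant.*

We call the reduction in this log-determinant the *gain* of a schedule. Two structures are identified in [1]:

- The gain is submodular, so a greedy schedule attains half of the optimal gain.
- The trajectory is Markov, so the gain can be evaluated by operations on $n\times n$ blocks.

It is also stated in [1] that polynomial time allows no ratio above $1-1/e$. However, the second structure singles out $n$ as the natural parameter, and $n$ can be small even when there are many candidate measurements. This suggests the following question.

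**Question 1.** *If the running time must be polynomial in $m$ and $K$, how fast must it grow with $n$ to guarantee a given fraction of the optimal gain?*

**Literature review on submodular maximization.** Continuous greedy attains the ratio $1-1/e$ [2]. Feige [3] proved this optimal for coverage functions, and [4], [5] proved parameterized versions of his theorem. A coverage problem on $n$ points is solved exactly by dynamic programming over $2^n$ subsets. Encoding coverage in the coordinates of the state therefore cannot give a lower bound beyond $2^{\Omega(n)}$.

**Literature review on determinant maximization.** For sums of rank-one matrices under partition constraints, the optimal determinant can be estimated [6], and a solution found [7], [8], within a factor exponential in the dimension. This corresponds to scalar sensors, and to a loss in the logarithm proportional to the dimension. Ohsaka proved that monotone log-determinant maximization is NP-hard to approximate within some constant very close to one [9]. He also proved that exact determinant maximization is W[1]-hard in the rank $r$, and gave, for bounded entries, an additive approximation in time $\varepsilon^{-r^2}r^{O(r^3)}$ times a polynomial [10]. We know of no earlier lower bound with a quadratic exponent for a constant-ratio approximation of Problem 1.

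**Contributions.** We consider one sensor per time, of arbitrary output dimension.

1. Under the randomized Exponential Time Hypothesis, we prove that ratios above $\alpha\approx0.7862$ need time $2^{\Omega(n^2)}$.
2. For bounded horizon and signal-to-noise ratio, we attain every ratio below $\alpha$ in time $m\,2^{O(n)}$. Hence $\alpha$ cannot be lowered in our lower bound.
3. We complete the answer to Question 1 on this class with two adaptations of known arguments: Feige's construction gives $2^{\Omega(n)}$ above $1-1/e$, and a net gives $2^{O(n^2)}$ below $1$.

**Our technical contributions.**

*a) Storing $n^2$ bits in a covariance.* We replace Feige's partitions of a set by orthogonal decompositions of $\mathbb R^b$. This accommodates $2^{\Omega(b^2)}$ labels in place of $2^{\Omega(b)}$, and changes the gap from $1-1/e$ to $\alpha$.

*b) Gaussian prediction after a bounded number of samples.* Take any prior on well-conditioned covariance matrices. We prove that, after a number of samples bounded independently of the dimension, the law of the next sample is close to a Gaussian in relative entropy per coordinate. This lets an algorithm guess $O(n)$ bits about the optimum instead of $n^2$.

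Section II formulates the problem, Section III states the results, and Section IV lists what remains open. All proofs are in the appendices.

*Notation.* We write $[m]=\{1,\dots,m\}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Covariance, relative entropy and mutual information are $\mathbb C$, $\mathrm{KL}$ and $\mathrm{MI}$. Logarithms are natural. The map $\mathrm{clip}_{[a,b]}$ moves each eigenvalue of a symmetric matrix to the nearest point of $[a,b]$.

## II. Problem Formulation

**System Model.** The state $x(t)\in\mathbb R^n$ obeys $\dot x=Ax+Fw$ for $t\ge t_0$, where $w$ is white noise. Known inputs do not affect covariances and are omitted.

**Measurement Model.** Sensor $i\in[m]$ returns $z_i(t)=C_ix(t)+v_i(t)$, where $\mathbb C(v_i(t))=V_i\succ0$. Measurements are taken at given times $t_1<\dots<t_K$.

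**Assumption 1.** *The initial state, the process noise and all the $v_i(t_k)$ are mutually uncorrelated. The batch state $x_{1:K}=(x(t_1),\dots,x(t_K))$ has positive definite covariance.*

Only second moments enter the problem, so we take all these variables to be Gaussian.

**Sensor Scheduling Model.** A schedule $\sigma\in[m]^K$ reads sensor $\sigma_k$ at $t_k$. We denote by $\Sigma(\sigma)$ the error covariance of the minimum variance linear estimator of $x_{1:K}$.

**Problem 1.** *Maximize the gain*
$$f(\sigma)=\log\det\mathbb C(x_{1:K})-\log\det\Sigma(\sigma).$$

Let $f^\star$ be the maximum. An algorithm *attains ratio $\rho$* if it returns $\sigma$ with $f(\sigma)\ge\rho f^\star$, with probability at least $2/3$ if it is randomized. The *signal-to-noise ratio* (SNR) of an instance is
$$\max_{k,i}\big\|V_i^{-1/2}C_i\,\mathbb C(x(t_k))\,C_i^\top V_i^{-1/2}\big\|.$$

**Remark 1.** Ratio $\rho$ corresponds to the factor $1-\rho$ in the normalization of [1, Theorem 2].

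**Remark 2.** In [1], up to $r_k$ sensors are read at $t_k$. Our lower bounds already hold for $r_k=1$. Our algorithms handle $r_k\le r$ by treating each admissible set as one sensor. This replaces $m$ by at most $(m+1)^r$ and multiplies the SNR by at most $r$.

**Remark 3.** As in [1], upper bounds count arithmetic operations. We take the matrices $\mathbb C(x(t_k))$, $e^{A(t_{k+1}-t_k)}$ and $C_i^\top V_i^{-1}C_i$ as given, and charge polynomial time for a spectral function of a symmetric matrix. The lower bounds use rational inputs and the usual bit model.

## III. Main Results

Define
$$\psi(L)=\min_{y>0}\big[\log(1+Ly)+y-1-\log y\big],\qquad \alpha=\min_{L>0}\frac{\psi(L)}{\log(1+L)}.\tag{1}$$
The function $\psi$ is the Shannon transform of the square Marchenko–Pastur law [11].

Writing $L=s^2-s$ with $s>1$, the first minimum is at $y=1/s$. The quotient in (1) is then
$$\frac{2\log s-1+1/s}{\log(s^2-s+1)}.$$
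It tends to $1$ at both ends. The quotient of the derivatives is $1-1/s+1/s^2\in[3/4,1)$. Hence the minimum is attained at some $L_0$, and $3/4\le\alpha<1$. Numerically, $L_0\approx7.2$ and $\alpha\approx0.7862$.

### A. Computational Complexity in the State Dimension

The randomized Exponential Time Hypothesis (rETH) says that, for some $\gamma>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{\gamma\nu})$.

**Theorem 1.** *Assume rETH, and fix $c\ge1$.*

1. *For every $\rho>\alpha$ there are $K$ and $\delta>0$ such that no algorithm with running time $O(2^{\delta n^2}m^c)$ attains ratio $\rho$ on all instances with horizon $K$ and SNR at most $L_0+1$.*
2. *For every $\rho>1-1/e$ there are $L$, $K$ and $\delta>0$ such that no algorithm with running time $O(2^{\delta n}m^c)$ attains ratio $\rho$ on all instances with horizon $K$ and SNR at most $L$.*

*Both parts hold for time-invariant chains of integrators with $t_k=k$ and $V_i=I$.*

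**Remark 4 (The hard instances).** The horizon is chosen after $c$, as it must be, since there are only $m^K$ schedules. The instances have many sensors and a small state: $n=O(\sqrt{\log m})$ in Part 1, and $n=O(\log m)$ in Part 2.

### B. Algorithm for Ratios Below $\alpha$

Algorithm 1 cuts the horizon into windows of $q$ times. By Lemma 1 in Appendix A, each window poses the following problem. We are given lists $\mathcal X_1,\dots,\mathcal X_q$, each containing at most $m$ positive semidefinite matrices of size $N\le qn$, rank at most $n$, and norm at most the SNR bound $L$. We must choose $X_k\in\mathcal X_k$ to maximize
$$\varphi(X)=\log\det\Big(I+\sum_{k=1}^qX_k\Big).$$
For $G\succ0$ and $X\succeq0$, put $T_G(X)=I-(I+G^{1/2}XG^{1/2})^{-1}$.

> **Algorithm 1.** Split $[K]$ into consecutive windows of length $q$, padding the last with lists $\{0\}$. Apply Algorithm 2 to each window and concatenate the results.

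> **Algorithm 2 (one window).** The parameter $\tau\in(0,1)$ depends only on $q$, $L$ and the accuracy $\varepsilon$.
>
> Let $a$ be the largest trace in the lists. If $a\le\varepsilon/q$, return a matrix of largest trace from each list.
>
> Otherwise set $B=1+qL$, $d=\lceil9qa\rceil$ and $M=\lceil e^{(Pd+1)/\tau}\rceil$, where $P=P(B,\tau)$ is the constant of Lemma 5. Write $\langle Y,Z\rangle=\mathrm{tr}(YZ)/d$, with associated norm $|\cdot|$.
>
> Explore to depth $18q/\tau^4$ a tree with nodes $(G,Z_1,\dots,Z_q)$ and root $(I,0,\dots,0)$. At each node, put $Y_k(X)=T_G(X)-Z_k$ and $g=G-I+\sum_kZ_k$, and do the following.
>
> 1. For each $k$, build a shortlist. Repeatedly append a maximizer of $\log\det(I+GX)$ among the $X\in\mathcal X_k$ with $\langle Y_k(X),Y_k(X')\rangle\le\tau$ for every earlier entry $X'$. Repetitions are allowed. Stop at $M$ entries, or when no $X$ is eligible.
> 2. Evaluate $\varphi$ on every tuple from the shortlists.
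> 3. For each $k$ and each direction $Y$, create a child that replaces $Z_k$ by $\mathrm{clip}_{[0,1]}(Z_k+\tau Y)$. The directions are the $Y_k(X)$ with $X$ in shortlist $k$, together with $-g/|g|$ if $|g|\ge2q\tau$.
> 4. If $|g|\ge2q\tau$, create a child that resets all $Z_k$ to zero and replaces $G$ by $\mathrm{clip}_{[1/B,1]}\big(G^{1/2}e^{-g/(2q+6)}G^{1/2}\big)$.
>
> Return the best tuple evaluated.

**Theorem 2.** *Fix $q\in\mathbb N$, $L>0$ and $\varepsilon\in(0,1/2)$, and consider instances with SNR at most $L$.*

1. *Algorithm 1 uses $mK\,2^{O(n)}$ operations and returns $\sigma$ with*
$$f(\sigma)\ge(\alpha-\varepsilon)f^\star-(\lceil K/q\rceil-1)\,n\log(1+qL).\tag{2}$$
2. *With $mK\,2^{O(n^2)}$ operations, one obtains (2) with $1$ in place of $\alpha$.*

*The implied constants depend only on $q$, $L$ and $\varepsilon$.*

**Remark 5 (Choice of window).** For a bounded horizon, take $q=K$, and the additive term vanishes. For an arbitrary horizon, take $q$ with $\log(1+qL)\le\varepsilon q$. The additive term is then at most $\varepsilon nK$, and the time is linear in $K$. The constants are very large: the purpose of the algorithm is to show that Theorem 1 is sharp.

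### C. Limits on Sensor Scheduling for Batch State Estimation

Theorems 1 and 2, together with [2], give the following answer to Question 1.

**Corollary 1.** *Assume rETH. Consider instances with bounded horizon and bounded SNR, and running times $T(n)\,m^c$, where $T$ may depend on the two bounds but $c$ may not.*

| Ratio | Sufficient $T(n)$ | Insufficient $T(n)$ |
|---|---|---|
| $\rho<1-1/e$ | polynomial [2] | |
| $1-1/e<\rho<\alpha$ | $2^{O(n)}$ | $2^{o(n)}$ |
| $\alpha<\rho<1$ | $2^{O(n^2)}$ | $2^{o(n^2)}$ |

## IV. Future Work

We have not shown that the exponent in Theorem 2 can be made independent of the SNR, or that the additive term can be removed on long horizons. The ratio $\rho=\alpha$ itself is also left open.

## Appendix A: Closed Formula for the Gain

Whiten the measurement noise, and let $y$ be the stacked measurements of a schedule. The Gaussian entropy formula gives
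$$f(\sigma)=2\,\mathrm{MI}(x_{1:K};y)=\log\det\mathbb C(y).$$
For a window $W$, let $y_W$ be its measurements and put $f_W=\log\det\mathbb C(y_W)$.

**Lemma 1.** *Suppose the SNR is at most $L$. Then $f_W(\sigma)=\log\det(I+\sum_{k\in W}X_{k,\sigma_k})$ for positive semidefinite matrices $X_{k,i}$ of size $n|W|$, rank at most $n$ and norm at most $L$. Moreover,*
$$0\le\sum_Wf_W(\sigma)-f(\sigma)\le(\lceil K/q\rceil-1)\,n\log(1+qL).$$

*Proof.* Let $\Pi$ be the covariance of the stacked states in $W$, and let $E_k$ extract $x(t_k)$. Take
$$X_{k,i}=\Pi^{1/2}E_k^\top C_i^\top V_i^{-1}C_iE_k\Pi^{1/2}.$$
The first claim follows from $\det(I+UU^\top)=\det(I+U^\top U)$.

By the chain rule, $\sum_Wf_W-f$ is the sum of $2\,\mathrm{MI}(y_W;\text{earlier measurements})$ over all windows but the first. Let $x$ be the state at the first time of $W$. By the Markov property, the term for $W$ is at most $2\,\mathrm{MI}(y_W;x)$. We have $\mathbb C(y_W\mid x)\succeq I$, while $\mathbb C(\mathbb E[y_W\mid x])$ has rank at most $n$ and norm at most $qL$. So the term is at most $n\log(1+qL)$. ∎

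The gradient of $\log\det(I+S)$ has spectral norm at most one for $S\succeq0$. Therefore
$$|\log\det(I+S)-\log\det(I+S')|\le\|S-S'\|_*\qquad(S,S'\succeq0).\tag{3}$$

## Appendix B: Proof of Theorem 1

We first recall a hard labeling problem, then construct the orthogonal decompositions, and finally build the linear system. The way in which the first two are combined follows [3].

### A. A Labeling Problem with Few Vertices

A *projection game* is a simple bipartite graph with a map $\pi_{vw}:[m]\to[m]$ on each edge $(v,w)$. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $v$ to the label of $w$. The *value* is the largest fraction of edges that a labeling satisfies.

**Lemma 2 ([12], [13]).** *For each $s>0$ there is $C_s$ with the following property. For each fixed integer $\kappa\ge1$, a 3SAT formula on $\nu$ variables, each occurring in at most four clauses, can be converted in time $O(m^2)$ into a projection game with $m=2^{\lceil C_s\nu/\kappa\rceil}$. The size of the graph is bounded in terms of $s$ and $\kappa$. The value is $1$ if the formula is satisfiable, and at most $s$ otherwise.*

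*Proof.* The reduction of [12, Theorem 1.3] produces a system of two-variable constraints whose size depends only on $\kappa$, over an alphabet of size $2^{O(\nu/\kappa)}$. For fixed $\kappa$, it runs in time polynomial in the alphabet size. The value is $1$ or at most $1-1/9600$.

Put the constraints on the left, labeled by their satisfying pairs, and the variables on the right. This is a projection game whose gap is still an absolute constant. By [13], parallel repetition reduces the value of a projection game exponentially, at a rate that depends only on the gap. Repeat a number of times depending on $s$, and pad the alphabets with duplicate labels. ∎

By sparsification, rETH applies to formulas of this form; see [12, Hypothesis 2.3].

### B. Many Orthogonal Decompositions

Let $q\ge2$ divide $b$. Let $P_1,\dots,P_q$ project $\mathbb R^b$ onto consecutive blocks of $b/q$ coordinates. Draw $U_1,\dots,U_m$ independently and uniformly, either from $SO(b)$ or from the permutation matrices. Put $Q_{a,j}=U_aP_jU_a^\top$, so that $\sum_jQ_{a,j}=I$ for each label $a$. Define
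$$\beta=\begin{cases}\psi(L)+\log\frac q{q-1}&\text{for rotations},\\[2pt]\big(1-(1-1/q)^q\big)\log(1+qL)&\text{for permutations}.\end{cases}$$

**Lemma 3.** *For each $\eta>0$ there is $C=C(q,L,\eta)$ with the following property. Let $m\ge2$, and suppose that $b^2\ge C\log m$ for rotations, or $b\ge C\log m$ for permutations. Then, with probability at least $0.99$, all distinct $a_1,\dots,a_q\in[m]$ satisfy*
$$\log\det\Big(I+L\sum_jQ_{a_j,j}\Big)\le b(\beta+\eta).$$

*Proof.* Fix distinct labels and call the left side $\Phi$.

*Rotations.* Let $W$ be the $b\times b$ matrix whose $j$th block of columns is that of $U_{a_j}$. Expanding in principal minors,
$$e^\Phi=\sum_{J\subseteq[b]}L^{|J|}\det(W_J^\top W_J).$$
Each minor is the product of the squared distances of its columns from the span of the preceding ones.

Suppose that $t$ linearly independent columns precede the current one, and that $t'$ of them belong to its block. The current column is uniform on the unit sphere orthogonal to those $t'$ columns. Its expected squared distance is therefore
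$$\frac{b-t}{b-t'}\le\frac q{q-1}\cdot\frac{b-t}b .$$
Hence, for $|J|=l$ and every $y>0$,
$$\mathbb E\det(W_J^\top W_J)\le\Big(\frac q{q-1}\Big)^l\frac{b!}{(b-l)!\,b^l}\le e\sqrt b\,\Big(\frac{qy}{q-1}\Big)^le^{b(y-1-\log y)}.$$
The second inequality uses $b!\le e\sqrt b\,(b/e)^b$ and $(by)^{b-l}/(b-l)!\le e^{by}$. Sum over $J$, take the minimizing $y$ in (1), and apply Jensen's inequality. This gives
$$\mathbb E\Phi\le b\beta+\log(e\sqrt b).$$

By (3), $\Phi$ is $2L\sqrt{qb}$-Lipschitz on $SO(b)^q$, for the $\ell_2$-sum of the Frobenius metrics. An $\ell$-Lipschitz function on this space exceeds its mean by $t$ with probability at most $\exp(-(b-2)t^2/(24\ell^2))$ [14, Theorem 5.17]. With $t=\eta b/2$, the probability is $e^{-\Omega(b^2)}$.

*Permutations.* The matrix $\sum_jQ_{a_j,j}$ is diagonal. Each diagonal entry is at most $q$, and is nonzero with probability $1-(1-1/q)^q$. Hence $\mathbb E\Phi\le b\beta$. By (3), a transposition in one permutation changes $\Phi$ by at most $2L$. Expose the $qb$ values of the permutations one at a time. Azuma's inequality bounds the failure probability by $\exp(-\eta^2b/(8qL^2))$.

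In both cases, a union bound over at most $m^q$ tuples completes the proof. ∎

### C. Proof of Theorem 1

*Parameters.* For Part 1, use rotations, with $L=L_0$ and $q$ large. For Part 2, use permutations, with $q$ large and then $L$ large. In either case, $\beta<\rho\log(1+L)$. Choose $\eta,s>0$ such that
$$\beta+3\eta+q^2s\log(1+L)<\rho\,\big(\log(1+L)-\eta\big).\tag{4}$$
Next choose $\kappa$ with $(c+2)C_s/\kappa<\gamma$, where $\gamma$ is the constant in rETH.

Apply Lemma 2. By adding isolated vertices, we may assume that the left vertex set is $[K]$ for a constant $K$. Let $b$ be the least multiple of $q$ allowed in Lemma 3, and assume that the conclusion of that lemma holds.

*A static instance.* A *test* $(w,v_1,\dots,v_q)$ consists of the right endpoint $w$ of a uniformly random edge, and $q$ independent uniformly random neighbors of $w$. This distribution is uniform on a multiset $\mathcal T$ of bounded size.

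Put $h=b|\mathcal T|$. For $k\in[K]$ and $i\in[m]$, let $D_{k,i}$ be the $h\times h$ block diagonal matrix whose block for the test $(w,v_1,\dots,v_q)$ is
$$\sum_{j:\,v_j=k}Q_{\pi_{kw}(i),\,j}.$$
Each $D_{k,i}$ is an orthogonal projection. Writing $a_j=\pi_{v_jw}(\sigma_{v_j})$, we have
$$f_0(\sigma):=\log\det\Big(I+L\sum_kD_{k,\sigma_k}\Big)=\sum_{\mathcal T}\log\det\Big(I+L\sum_jQ_{a_j,j}\Big).$$

If the game has value $1$, a satisfying labeling makes all the $a_j$ in each test equal. Then $f_0(\sigma)=h\log(1+L)$.

Suppose instead that the value is at most $s$, and fix any $\sigma$. Label each right vertex by the projected label of a random neighbor. The expected fraction of satisfied edges is $\Pr(a_1=a_2)$, which is therefore at most $s$. So all but a fraction $q^2s$ of the tests have distinct labels, and Lemma 3 applies to them. Each remaining test contributes at most $b\log(1+L)$, by concavity and $\mathrm{tr}\sum_jQ_{a_j,j}=b$. Thus
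$$f_0(\sigma)\le h\big(\beta+\eta+q^2s\log(1+L)\big).$$

*The linear system.* Let $x=(x^0,\dots,x^{K-1})$ with $x^l\in\mathbb R^h$, so that $n=Kh$. Take
$$\dot x^0=w^0,\qquad\dot x^l=l\,x^{l-1}+w^l\quad(1\le l<K),$$
with noise intensity $\theta I$ and $\mathbb C(x(0))=\mathrm{diag}(I,\theta I,\dots,\theta I)$. Assumption 1 holds for every $\theta>0$.

By Lagrange interpolation, choose $C_i=[C_{i,0},\dots,C_{i,K-1}]$ such that
$$\sum_lk^lC_{i,l}=\sqrt L\,D_{k,i}\qquad(k\in[K]).$$
The norms $\|C_i\|$ are bounded in terms of $K$ and $L$. Since $x^0(0)$ contributes $t^lx^0(0)$ to $x^l(t)$,
$$C_ix(k)=\sqrt L\,D_{k,i}\,x^0(0)+e_{k,i}.$$
The remainders $e_{k,i}$ are independent of $x^0(0)$, and their covariances have norm $O_{K,L}(\theta)$.

Take $\theta$ to be a small rational constant, and compute the $C_i$ to $O(\log n)$ bits. The SNR is then at most $L+1$. By (3), applied to the covariance of the stacked signals, $|f(\sigma)-f_0(\sigma)|\le2\eta h$ and $f(\sigma)\ge f_0(\sigma)-\eta h$ for every $\sigma$.

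*Conclusion.* By (4), evaluating a schedule of ratio $\rho$ decides the formula. In Part 1, $n^2\le C'\log_2m$ for a constant $C'$. In Part 2, $n\le C'\log_2m$. With $\delta=1/C'$, an algorithm as in the theorem would decide satisfiability with bounded error in time $O(m^{c+2})=O(2^{\gamma\nu})$. This contradicts rETH. ∎

## Appendix C: Proof of Theorem 2

The proof has three steps. We introduce a surrogate for $\varphi$ that separates over the measurement times. We then show that independent random choices attain this surrogate. Finally, we show that Algorithm 2 finds suitable shortlists from which to make those choices.

### A. A Separable Surrogate

For $G\succ0$, define
$$F_X(G)=\mathrm{tr}\,G-N-\log\det G+\sum_k\log\det(I+GX_k),$$
and put $\nabla F_X(G)=G-I+\sum_kT_G(X_k)$. This surrogate is modeled on capacity relaxations such as that of [6].

**Lemma 4.** *Let $0\preceq X_k\preceq LI$ and $B=1+qL$.*

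*(a) $F_X(G)\ge\alpha\,\varphi(X)$ for every $G\succ0$.*

*(b) For symmetric $H$, the quantity*
$$F_X(G^{1/2}e^HG^{1/2})-F_X(G)-\mathrm{tr}(H\nabla F_X(G))$$
*is nonnegative. If $G\preceq I$ and $\|H\|\le1$, it is at most $(q+3)\|H\|_F^2/2$.*

*(c) $F_X(\mathrm{clip}_{[1/B,1]}G)\le F_X(G)$.*

*Proof.* (a) Put $S=\sum_kX_k$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. So the sum in $F_X$ is at least $\log\det G+\log\det(G^{-1}+S)$.

By Fiedler's inequality [15], $\det(G^{-1}+S)\ge\prod_i(y_i^{-1}+\lambda_i)$, where $y_i^{-1}$ and $\lambda_i$ are the eigenvalues of $G^{-1}$ and $S$, both in decreasing order. Hence $F_X(G)\ge\sum_i\psi(\lambda_i)\ge\alpha\varphi(X)$.

(b) Differentiate along $G^{1/2}e^{tH}G^{1/2}$. The $k$th term of the sum has derivatives $\mathrm{tr}(HT)$ and $\mathrm{tr}(HTH(I-T))$, where
$$T=I-(I+e^{tH/2}G^{1/2}X_kG^{1/2}e^{tH/2})^{-1}.$$
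The second derivative lies in $[0,\|H\|_F^2]$. The term $\log\det G$ is affine in $t$. The term $\mathrm{tr}\,G$ has second derivative $\mathrm{tr}(GH^2e^{tH})\ge0$. Under the extra hypotheses, this is at most $3\|H\|_F^2$ for $t\in[0,1]$.

(c) Vary one eigenvalue $y$ of $G$, keeping the eigenvectors fixed. The derivative of $F_X$ lies in $[1-1/y,\,B-1/y]$. It is positive for $y>1$ and negative for $y<1/B$. ∎

### B. Gaussian Prediction and Independent Choices

Let $d\ge1$ be an integer. Let $\Lambda$ be a random $N\times N$ matrix, taking finitely many values, with
$$I\preceq\Lambda\preceq BI,\qquad\mathrm{tr}(\Lambda-I)\le d.\tag{5}$$
Put $R=\Lambda^{-1}$. Given $\Lambda$, let $u,u_1,u_2,\dots$ be independent with law $\mathcal N(0,R)$. Define
$$w_p=(u_1,\dots,u_p),\quad G_p=\mathbb E[R\mid w_p],\quad\kappa_p=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(u\mid w_p)\,\|\,\mathcal N(0,G_p)\big).$$

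With $\gamma_N=\mathcal N(0,I)$, condition (5) gives
$$\mathrm{KL}(\mathcal N(0,R)\,\|\,\gamma_N)\le\tfrac12\log\det\Lambda\le d/2.\tag{6}$$
In particular $\kappa_p\le d/2$, because $\mathcal N(0,G_p)$ minimizes the relative entropy among centered Gaussians.

We also use the Gibbs variational inequality. For any law $\mu$ with finite second moment, $G\succ0$ and $H\succeq0$,
$$2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,G))\ge\log\det(I+GH)-\mathbb E_\mu\,u^\top Hu.\tag{7}$$

**Lemma 5.** *For every $\tau>0$ there is $P=P(B,\tau)$, independent of $N$, $d$ and the law of $\Lambda$, such that $\frac1P\sum_{p=0}^{P-1}\kappa_p\le\tau d$.*

The proof borrows three ideas: conditioning until little more is learned [16], rotating two independent copies [17], and linearity testing [18].

*Proof.* Let $\|Y\|_{(d)}$ be the sum of the $\min(d,N)$ largest singular values of $Y$. This is a unitarily invariant norm, and
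$$\|Y\|_{(d)}\le\sqrt d\,\|Y\|_F,\qquad|\mathrm{tr}(YZ)|\le\|Y\|_{(d)}\big(\|Z\|+\|Z\|_*/d\big).\tag{8}$$
The second bound follows from von Neumann's trace inequality.

Fix $\delta\in(0,1)$. Below, $o(1)$ denotes a quantity that depends only on $B$ and $\delta$, and tends to zero with $\delta$.

Let $s_p(u)=\mathbb E[\Lambda\mid w_p,u]\,u$. This is minus the gradient of the log-density of $u$ given $w_p$. It is a martingale in $p$, and
$$\mathbb E\|s_p(u)-u\|^2\le\mathbb E\,\mathrm{tr}\big((\Lambda-I)^2R\big)\le d.$$
Therefore all but at most $1/\delta$ indices $p$ satisfy
$$\mathbb E\|s_{p+1}(u)-s_p(u)\|^2\le\delta d.\tag{9}$$
We show that (9) implies $\kappa_{p+1}\le o(1)d$. Since every $\kappa_p$ is at most $d/2$, the lemma then follows by taking $\delta$ small and $P$ large.

*Step 1: given $\Lambda$, the function $s_p$ is nearly linear.* Put $u'=u_{p+1}$, $v=(u+u')/\sqrt2$ and $Q=\mathbb E[\Lambda\mid w_p,u,u']$. An orthogonal transformation of the pair $(u,u')$ preserves the joint law and leaves $Q$ unchanged. By (9), each of
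$$Qu-s_p(u),\qquad Qu'-s_p(u'),\qquad Qv-s_p(v)$$
has mean square at most $\delta d$. Hence
$$\mathbb E\Big\|s_p(v)-\frac{s_p(u)+s_p(u')}{\sqrt2}\Big\|^2\le(1+\sqrt2)^2\delta d.$$

Condition on $(\Lambda,w_p)$, and expand $s_p$ in Hermite polynomials for $\mathcal N(0,R)$. Its degree-one part is $M_pu$, where
$$M_p=\mathbb E[s_p(u)u^\top\mid\Lambda,w_p]\,\Lambda .$$
Take the conditional expectation given $v$ of the vector inside the norm above. This multiplies the degree-$j$ part of $s_p(v)$ by $1-2^{(1-j)/2}$. For $j\ne1$, that factor has absolute value at least $1-2^{-1/2}$. Thus
$$\mathbb E\|s_p(u)-M_pu\|^2\le70\,\delta d.\tag{10}$$
Taking the degree-one part is a contraction in mean square, and $R\succeq I/B$. So we also have
$$\mathbb E\|M_p-I\|_F^2\le Bd,\qquad\mathbb E\|M_{p+1}-M_p\|_F^2\le B\delta d.\tag{11}$$

*Step 2: one more sample nearly determines $M_p$.* Let $\Lambda'$ be a conditionally independent copy of $\Lambda$ given $(w_p,u)$. Put $\Delta=M_p(\Lambda,w_p)-M_p(\Lambda',w_p)$. By (10) and (11),
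$$\mathbb E\|\Delta u\|^2\le280\,\delta d,\qquad\mathbb E\|\Delta\|_F^2\le4Bd.$$
Conditional independence gives $\mathrm{MI}(u;\Lambda,\Lambda'\mid w_p)\le2\,\mathrm{MI}(u;\Lambda\mid w_p)$. By the chain rule and (6),
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(u\mid\Lambda,\Lambda',w_p)\,\|\,\gamma_N\big)\le2\,\mathbb E\,\mathrm{KL}(\mathcal N(0,R)\,\|\,\gamma_N)\le d.$$
Apply (7) conditionally on $(\Lambda,\Lambda',w_p)$, with $G=I$ and $H=\Delta^\top\Delta/\delta$. We obtain
$$\mathbb E\log\det(I+\Delta^\top\Delta/\delta)\le282\,d.$$

The expected number of singular values of $\Delta$ above $\delta^{1/4}$ is therefore at most $564d/\log(1/\delta)$. By Cauchy–Schwarz,
$$\mathbb E\|\Delta\|_{(d)}\le\delta^{1/4}d+\Big(4Bd\cdot\frac{564\,d}{\log(1/\delta)}\Big)^{1/2}=o(1)d.$$
Averaging over $\Lambda'$ gives $\mathbb E\|M_p-\mathbb E[M_p\mid w_p,u]\|_{(d)}\le o(1)d$. By exchangeability, $u$ may be replaced here by $u_{p+1}$. With $\bar M=\mathbb E[M_p\mid w_{p+1}]$, inequalities (8) and (11) then yield
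$$\mathbb E\|M_{p+1}-\bar M\|_{(d)}\le o(1)d.\tag{12}$$

*Step 3: the linear map is nearly the inverse covariance.* Drop the index $p+1$ from $s,M,G,w$. We have
$$\mathbb E[MR\mid w]=\mathbb E[s(u)u^\top\mid w]=\mathbb E[\Lambda uu^\top\mid w]=I.$$
Hence $G^{-1}-\bar M=\mathbb E[(M-\bar M)R\mid w]\,G^{-1}$. Together with (12), this gives $\mathbb E\|M-G^{-1}\|_{(d)}\le o(1)d$.

Put $Z=\Lambda-G^{-1}$. Since $I\preceq G^{-1}\preceq\mathbb E[\Lambda\mid w]$, we have $\|Z\|\le B$ and $\|Z\|_*\le2d$. Moreover, $s(u)-G^{-1}u=\mathbb E[Zu\mid w,u]$. Therefore, by (8),
$$\mathbb E\|s(u)-G^{-1}u\|^2=\mathbb E\big[(Zu)^\top(s(u)-G^{-1}u)\big]=\mathbb E\,\mathrm{tr}\big((M-G^{-1})RZ\big)\le o(1)d.$$
The left side is the mean relative Fisher information of $\mathrm{law}(u\mid w)$ with respect to $\mathcal N(0,G)$. Since $G\preceq I$, the Gaussian logarithmic Sobolev inequality [19] bounds $\kappa_{p+1}$ by half of it. ∎

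**Lemma 6.** *Let $X_1,\dots,X_q\succeq0$ be independent random matrices with finitely many values, and suppose that $\Lambda=I+\sum_kX_k$ satisfies (5). Let $P=P(B,\tau)$. There is a random matrix $\hat G$, generated from $X$, such that $I/B\preceq\hat G\preceq I$, $\mathrm{tr}(I-\hat G)\le d$, and*
$$\mathrm{MI}(\hat G;X)\le Pd,\qquad\mathbb E\,\varphi(X)\ge\mathbb E\,F_X(\hat G)-2q\tau d.$$

*Proof.* Take $\hat G=G_p$, with $p$ uniform on $\{0,\dots,P-1\}$ and independent of everything else. The matrix bounds follow from (5), and the information bound follows from (6).

For any function $\Xi$ of $X$,
$$\mathrm{MI}(u;\Xi\mid w_p)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(u\mid\Xi,w_p)\,\|\,\mathcal N(0,G_p)\big)-\kappa_p .$$
For $\Xi=X$, use $\mathbb E\,\mathrm{tr}(G_p^{-1}R)=N$. For $\Xi=X_k$, use (7). This gives
$$2\,\mathrm{MI}(u;X\mid w_p)=\mathbb E[\varphi(X)+\log\det G_p]-2\kappa_p,$$
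$$2\,\mathrm{MI}(u;X_k\mid w_p)\ge\mathbb E[\log\det(I+G_pX_k)-u^\top X_ku]-2\kappa_p.$$
Also, $\sum_k\mathbb E\,u^\top X_ku=\mathbb E\,\mathrm{tr}((\Lambda-I)R)=N-\mathbb E\,\mathrm{tr}\,G_p$.

Since the $X_k$ are independent, $\mathrm{MI}(w_P;X)\ge\sum_k\mathrm{MI}(w_P;X_k)$. Expand both sides by the chain rule, substitute the relations above, and divide by $P$:
$$\mathbb E\,\varphi(X)\ge\mathbb E\,F_X(\hat G)-\frac{2(q-1)}P\sum_{p<P}\kappa_p.$$
Lemma 5 completes the proof. ∎

### C. Proof of Theorem 2

By Lemma 1, it suffices to attain the ratios $\alpha-\varepsilon$ and $1-\varepsilon$ in each window. Let $X^\star$ be an optimal tuple, and write $\varphi^\star=\varphi(X^\star)$ and $F^\star=F_{X^\star}$. Since $\log(1+\lambda)\ge\lambda/(1+\lambda)$, we have $\varphi^\star\ge a/(1+L)$.

*Proof of Part 1.* Suppose first that $a\le\varepsilon/q$, and let $t\le\varepsilon$ be the total trace of the returned tuple. Its value is at least $t/(1+t)$, whereas $\varphi^\star\le t$. This settles that case.

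Otherwise,
$$d\le(9q+q/\varepsilon)(1+L)\,\varphi^\star,\qquad d\le9qLn+1.\tag{13}$$
The tree has constant depth, and each node has at most $q(M+1)+1=2^{O(n)}$ children. Each node costs $m\,2^{O(n)}$ operations. This proves the time bound.

To prove the ratio, we follow one path of the tree, using a perceptron-type progress argument. Along this path we maintain
$$F^\star(G)\le d,\qquad|Y_k(X_k^\star)|\le1/3\quad(k\in[q]).\tag{14}$$
Every listed $X$ satisfies $|T_G(X)|^2\le a/d\le1/9$. Hence the second condition holds whenever $Z_k=0$. The first holds at the root, since $F^\star(I)\le qa$. Under (14), the triangle inequality gives $|Y_k(X)|\le1$ for every $X\in\mathcal X_k$. There are three cases at a node.

*Case 1: some direction $Y$ in Step 3 satisfies $\langle Y_k(X_k^\star),Y\rangle>\tau$.* Move to that child. Clipping is the Euclidean projection onto $\{0\preceq Z\preceq I\}$, a set that contains $T_G(X_k^\star)$. Since $|Y|\le1$, the move decreases $|Y_k(X_k^\star)|^2$ by at least $\tau^2$. So there are at most $q/\tau^2$ consecutive moves of this kind.

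*Case 2: Case 1 fails, and $|g|\ge2q\tau$.* Because Case 1 fails for the direction $-g/|g|$,
$$\langle\nabla F^\star(G),g\rangle=|g|^2+\sum_k\langle Y_k(X_k^\star),g\rangle\ge|g|^2-q\tau|g|\ge|g|^2/2.$$
Move to the child of Step 4. Since $\|g\|\le q$, parts (b) and (c) of Lemma 4 show that $F^\star$ decreases by at least
$$\frac{d\,|g|^2}{8(q+3)}\ge\frac{d\tau^2}8.$$
As $F^\star\ge0$, there are at most $8/\tau^2$ moves of this kind in total.

*Case 3: Case 1 fails, and $|g|<2q\tau$.* By the two counts above, the path reaches such a node within depth $18q/\tau^4$.

At this node, $X_k^\star$ was eligible throughout the construction of shortlist $k$. Hence each shortlist has $M$ entries, and every tuple $X$ from the shortlists satisfies
$$F_X(G)\ge F^\star(G)\ge\alpha\varphi^\star.\tag{15}$$

Choose a uniformly random position in each shortlist, independently. Let $X$ be the resulting tuple, and take $\hat G$ from Lemma 6. Put $H=\log(G^{-1/2}\hat GG^{-1/2})$.

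For $0<y\le1$, we have $y-1-\log y\ge(1-y)^2/2$. So (14) gives $|I-G|\le\sqrt2$, while Lemma 6 gives $|I-\hat G|\le1$. Since $|\log\lambda|\le B|\lambda-1|$ for $\lambda\ge1/B$, it follows that
$$|H|\le B^2|\hat G-G|\le3B^2.$$

Let $\pi$ be the conditional law, given $\hat G$, of the position chosen in shortlist $k$. By Fano's inequality,
$$\mathbb E\max_j\pi_j\le\frac{Pd+\log2}{\log M}\le\tau.$$
The matrices $Y_k(\cdot)$ at distinct positions have inner product at most $\tau$, and each has norm at most one. Therefore
$$\mathbb E\,\big|\mathbb E[Y_k(X_k)\mid\hat G]\big|^2\le\tau+\mathbb E\sum_j\pi_j^2\le2\tau.$$

Now $\nabla F_X(G)=g+\sum_kY_k(X_k)$, and $H$ is a function of $\hat G$. Combining Lemma 6, Lemma 4(b) and (15),
$$\begin{aligned}\mathbb E\,\varphi(X)&\ge\alpha\varphi^\star+d\,\mathbb E\Big\langle g+\sum_kY_k(X_k),\,H\Big\rangle-2q\tau d\\&\ge\alpha\varphi^\star-qd\,\big(3B^2(2\tau+\sqrt{2\tau})+2\tau\big).\end{aligned}$$
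By (13), the last expression is at least $(\alpha-\varepsilon)\varphi^\star$ for a small enough $\tau=\tau(q,L,\varepsilon)$. Step 2 evaluates every tuple in this expectation, so the returned tuple is at least as good. ∎

*Proof of Part 2.* We use a net, in the spirit of [10]. We may assume that $a>0$. From each list, greedily extract a maximal subset whose pairwise nuclear distances exceed $\varepsilon a/(q(1+L))$.

The lists lie in the nuclear ball of radius $a$. By comparing volumes, each subset has at most $(1+2q(1+L)/\varepsilon)^{N^2}$ elements. Extracting the subsets and evaluating all their tuples thus takes $m\,2^{O(n^2)}$ operations. By (3), the best of these tuples loses at most $\varepsilon a/(1+L)\le\varepsilon\varphi^\star$. ∎
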